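# Oblivious sampling under Fourier constraints on non-convex regions: sharp exponents and a superpolynomial lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gu (2023) showed that a signal whose Fourier prior has effective dimension $s$ can be reconstructed on any convex region from $\mathrm{poly}(s)$ samples placed without knowledge of the prior. We ask how far this extends beyond convexity. The dimension $d\ge2$ is fixed, samples must lie in the region, and the noise is adversarial.

For boundaries of Hölder regularity $\beta$, where $0<\beta<2$ and $\beta\le d-1$, we show that the worst case over regions, priors and accuracies is $s^{2(d-1)/\beta+o(1)}$ samples. The sharp exponent for Lipschitz regions, and for $C^1$ regions, is thus $2d-2$.

For merely continuous boundaries no polynomial bound holds. We construct one region, homeomorphic to a ball, that needs $\exp(\sqrt s/\log^4s)$ samples for all large $s$ and all accuracies $\epsilon\le e^{-\sqrt s}$. On the same region, priors of effective dimension $\epsilon^{-o(1)}$ force $\epsilon^{-1+o(1)}$ samples, a number with which uniform sampling already handles every prior.

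The lower bounds hold for adaptive samplers and arbitrary decoders. They come from boundaries with small teeth placed along Behrend-type sets and error-correcting codes.

## 1 INTRODUCTION

Suppose that a function on a region $\Omega\subset\mathbb R^d$ must be recovered from noisy point values, and that it has the form

$$f(z)=\int\alpha(\xi)e^{i\langle\xi,z\rangle}\,d\mu(\xi),\tag{1}$$

where the probability measure $\mu$ is a prior on the frequencies. A sampler that knows $\mu$ reaches accuracy $\epsilon$ with $\tilde O(s)$ samples on every region, where $s$ is the effective dimension of $\mu$ at that accuracy. An *oblivious* sampler knows a bound on $s$, but not $\mu$.

Avron et al. (2019) proved that obliviousness costs only logarithmic factors on an interval. Xu and Gu (2023) proved the same for polyhedra with boundedly many vertices. They also obtained a polynomial bound for all convex regions, and a leverage score bound for general regions in terms of the part of $\Omega$ visible from each point. This leaves open whether a polynomial number of samples suffices on every region, and how its degree depends on the boundary. We prove the following for each fixed $d\ge2$, with samples confined to $\Omega$.

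- Let $0<\beta<2$ and $\beta\le d-1$, and put $\ell=\min\{s,\log(1/\epsilon)\}$. On every region whose boundary has Hölder regularity $\beta$, $\tilde O((s\ell)^{(d-1)/\beta})$ oblivious samples suffice. On one such region this is optimal up to a factor $s^{o(1)}$ whenever $\epsilon\le s^{-C}$.
- One region with continuous boundary needs $\exp(\sqrt s/\log^4s)$ oblivious samples for all large $s$ and $\epsilon\le e^{-\sqrt s}$. No region needs more than $e^{O(s)}$.
- On that region, $\epsilon^{-1+o(1)}$ oblivious samples are needed already for some $s=\epsilon^{-o(1)}$. This is sharp, because $\tilde O(1/\epsilon)$ uniform samples work for every prior on every region.

The obstruction is aliasing. Give the boundary many small teeth at suitable positions. A few high frequencies can then tell any one tooth from all the others, so a sparse signal can hide nearly all its energy there. The sampler has to visit a constant fraction of the teeth. The main work is to make this possible while packing the teeth almost as densely as their width allows.

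### 1.1 Related Works

Leverage scores of univariate Fourier-sparse functions were studied by Chen and Price (2019) and Erdélyi et al. (2020). Erdélyi (2016) and Zhang (2026) give sharp estimates at and beyond the endpoints of an interval. On a cube, Gao et al. (2022) bound the largest leverage score from above and below. Such a lower bound limits uniform sampling only.

For polynomials of degree $m$, the inverse Christoffel function at a cusp of order $\beta$ has size $m^{2+2(d-1)/\beta}$ (Dolbeault and Cohen, 2022; see also Ditzian and Prymak, 2016). Our teeth have the proportions suggested by this estimate. However, $\tilde O(m^d)$ well-placed samples handle all polynomials of degree $m$ on any region (Cohen and Migliorati, 2017). The usual examples, in which $s$ colliding frequencies imitate a polynomial of degree below $s$, therefore cannot give an exponent above $d$.

Our tooth positions use the sphere construction of Behrend (1946), and they are related to matching vector families (Dvir et al., 2011). In such a family one linear test separates each point from the rest, and a family in $\mathbb Z_B^n$ has at most $B^{n/2+O(1)}$ members (Bhowmick et al., 2012; Dvir and Hu, 2013). That square-root loss would halve our exponent. We avoid it by using several tests per point.

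**Comparison with Xu and Gu (2023).** We use their model and refer to their paper as XG. On a Lipschitz region, their Theorem 4.1 bounds the leverage score at distance $\delta$ from the boundary by $O(\min\{s^{5d+1},s\delta^{-d}\})$, which gives $\tilde O(s^{5d-4})$ samples. We lower the exponent to $2d-2$ and show that it cannot be lowered further. We also show that the polynomial guarantee of their Theorem 4.2 fails for general regions, even with constants depending on the region.

Our upper bound borrows two devices from XG and Avron et al.: sparsification, and averaging over translates (see also Borwein and Erdélyi, 2006). It uses an exponential weight, as Erdélyi (2016) and Zhang (2026) do in one variable. We combine these through a log-determinant, which controls a whole slab at once.

### 1.2 Basic Notations

Throughout, $d\ge2$, $D=d-1$, and points are written $z=(x,y)\in\mathbb R^D\times\mathbb R$. A *region* is a compact set with non-empty interior. We write $|\Omega|$ for volume, $\#A$ for cardinality, and $\|u\|_{\mathbb T}$ for the distance from $u\in\mathbb R$ to $\mathbb Z$. A function is *$q$-sparse* if it is a linear combination of at most $q$ exponentials $e^{i\langle\xi,\cdot\rangle}$ with $\xi$ real.

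We always assume $s\ge3$ and $0<\epsilon\le1/3$, and we put

$$\ell=\min\{s,\log(1/\epsilon)\}.$$

Constants may depend on $d$, on the region and its regularity, and on the constant $K$ below. They never depend on $s$, $\epsilon$ or $\mu$. The notation $\tilde O$ also hides logarithmic factors.

## 2 BACKGROUNDS

### 2.1 Leverage Scores

Let $\|g\|_\Omega^2=|\Omega|^{-1}\int_\Omega|g|^2$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and write $f_\alpha$ for the signal (1). The leverage score and the effective dimension are

$$\tau_{\mu,\Omega,\epsilon}(z)=\frac1{|\Omega|}\sup_{\alpha\ne0}\frac{|f_\alpha(z)|^2}{\|f_\alpha\|_\Omega^2+\epsilon\|\alpha\|_\mu^2},\qquad s_{\mu,\Omega,\epsilon}=\int_\Omega\tau_{\mu,\Omega,\epsilon}.$$

A prior supported on $q$ points has $s_{\mu,\Omega,\epsilon}\le q$ for every $\epsilon$.

### 2.2 Oblivious Sample Complexity

A sample at $z\in\Omega$ returns $f(z)+\eta(z)$. The noise $\eta$ is an arbitrary square-integrable function, fixed in advance. An estimate $\hat f$ is *accurate* if

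$$\|\hat f-f\|_\Omega^2\le K\big(\epsilon\|\alpha\|_\mu^2+\|\eta\|_\Omega^2\big).\tag{2}$$

Here $K$ is any fixed constant that is at least the absolute constant $K_0$ of Lemma 2.1.

**Definition 2.1.** Let $N(\Omega,s,\epsilon)$ be the least $N$ for which there are a sampler and a decoder with the following properties.

1. The sampler knows $\Omega,s,\epsilon$ but not $\mu$. It takes at most $N$ samples in $\Omega$, using randomness and the values already seen.
2. The decoder receives the samples and also knows $\mu$.
3. For every $\mu$ with $s_{\mu,\Omega,\epsilon}\le s$, and all $\alpha$ and $\eta$, the output is accurate with probability at least $2/3$.

**Lemma 2.1** (Avron et al., 2019; XG, Lemma 2.1)**.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. Suppose that $\tilde\tau\ge\tau_{\mu,\Omega,\epsilon}$ on $\Omega$ and $\tilde s=\int_\Omega\tilde\tau\ge2$. Then weighted ridge regression on $O(\tilde s\log\tilde s)$ independent samples with density $\tilde\tau/\tilde s$ is accurate with probability at least $2/3$.*

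All our upper bounds come from this lemma, so they need no adaptivity.

## 3 SAMPLING ON HÖLDER REGIONS

**Definition 3.1.** Let $0\le\beta<2$. A function $h$ is *$\beta$-regular* if it is continuous ($\beta=0$), is Hölder of order $\beta$ ($0<\beta\le1$), or has a gradient that is Hölder of order $\beta-1$ ($1<\beta<2$). A region is *$\beta$-regular* if near each boundary point, after a rigid motion, it coincides with $\{y\le h(x)\}$ for some $\beta$-regular $h$.

The $1$-regular regions are thus the Lipschitz regions.

**Theorem 3.1** (Upper bound)**.** *Let $0<\beta<2$ and $\beta\le d-1$. Every $\beta$-regular region satisfies*

$$N(\Omega,s,\epsilon)\le C(s\ell)^{(d-1)/\beta}\log^2s.$$

The density is explicit. In each boundary chart it is of the order of $(h(x)-y+1/(s\ell))^{-(d-1)/\beta}$, up to normalization.

**Theorem 3.2** (Lower bound)**.** *For each $0<\beta<2$ there is a $\beta$-regular region $\Omega_\beta$, homeomorphic to a closed ball, such that*

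$$N(\Omega_\beta,s,\epsilon)\ge(s\ell)^{(d-1)/\beta}\exp(-C\log^{3/4}s)$$

*for all sufficiently large $s$ and all $\epsilon\le s^{-C}$. The boundary of $\Omega_1$ is continuously differentiable.*

Since $\ell\le s$, with equality for $\epsilon\le e^{-s}$, the two theorems give the following.

**Corollary 3.1** (Sharp exponent)**.** *For $0<\beta<2$ and $\beta\le d-1$,*

$$\max_{\Omega\ \beta\text{-regular}}\ \limsup_{s\to\infty}\frac{\log\sup_\epsilon N(\Omega,s,\epsilon)}{\log s}=\frac{2(d-1)}\beta.$$

For example, a $C^1$ region can require $s^{2-o(1)}$ samples in the plane and $s^{4-o(1)}$ in space. In space, $s^{2-o(1)}$ samples can be required even when $\epsilon$ is only polynomially small.

## 4 SAMPLING ON GENERAL REGIONS

Two bounds hold without any regularity.

**Proposition 4.1.** *On every region, uniform sampling gives*

$$N(\Omega,s,\epsilon)\le\min\{e^{Cs},\ C\epsilon^{-1}\log(1/\epsilon)\}.$$

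The next theorem shows that the first cannot be made polynomial. It also shows that the second is nearly attained when $s$ is far smaller than $1/\epsilon$.

**Theorem 4.1** (No polynomial bound)**.** *There is a $0$-regular region $\Omega_0$, homeomorphic to a closed ball, with both of the following properties.*

*(a) For all sufficiently large $s$ and all $\epsilon\le e^{-\sqrt s}$,*

$$N(\Omega_0,s,\epsilon)\ge\exp(\sqrt s/\log^4s).$$

*(b) For all sufficiently small $\epsilon$ and all $s\ge\exp(C\log^{3/4}(1/\epsilon))$,*

$$N(\Omega_0,s,\epsilon)\ge\epsilon^{-1}\exp(-C\log^{3/4}(1/\epsilon)).$$

The hard priors in Theorems 3.2 and 4.1 are uniform distributions on at most $s$ frequencies.

*Remark 1.* XG propose taking samples outside the region. Fix a cube $\Omega'\supset\Omega$ and allow samples in $\Omega'$, with the noise energy also charged on $\Omega'$. Then $\tilde O(s)$ oblivious samples suffice for any region $\Omega$ (Section C.2). By Theorem 4.1, outside samples can therefore save a superpolynomial factor.

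## 5 THE HARD REGIONS

### 5.1 Resolvable Sets

**Definition 5.1.** Let $0<\Delta\le1/2$ and $0<w\le1$. A finite set $A\subset\mathbb R^D$ is *$(r,\Delta,w)$-resolvable* if for each $a\in A$ there are $\xi_1,\dots,\xi_r\in\mathbb R^D$ with $\|\xi_l\|_1\le\Delta/(2w)$ such that

$$\max_l\|\langle\xi_l,a'-a\rangle\|_{\mathbb T}\ge\Delta\qquad\text{for all }a'\in A\setminus\{a\}.$$

The definition forces $\|a-a'\|_\infty\ge2w$, so the cubes $Q_a=a+(-w,w)^D$ are disjoint. In particular, a resolvable subset of $[0,1]^D$ has $O(w^{-D})$ points. Part (i) below nearly attains this number while keeping $\Delta^{-r}=w^{-o(1)}$.

**Lemma 5.1.** *The cube $[0,1]^D$ contains the following sets.*

*(i) For each integer $p\ge2$, a $(Dp,\Delta,w)$-resolvable set $A$ with*

$$\log_2(1/w)=p^4+O(p^3),\qquad\log(1/\Delta)=O(p^2),\qquad\log_2\#A\ge Dp^4-O(p^2).$$

*(ii) For each integer $n\ge4$, a $(1,1/32,(4n)^{-n-1})$-resolvable set with at least $e^{n/8}$ points.*

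### 5.2 Combs

**Definition 5.2.** A region $\Omega$ *carries the comb* $(A,w,H)$ if there is an affine function $\Lambda$ on $\mathbb R^D$ such that, with $t=y-\Lambda(x)$:

1. Every point of $\Omega$ has $-2\le t\le H$.
2. Every point of $\Omega$ with $t>0$ has $x\in Q_a$ for some $a\in A$.
3. For each $a\in A$, the set $\{\|x-a\|_\infty\le w/2,\ 0\le t\le H\}$ lies in $\Omega$.

**Lemma 5.2** (Hiding a signal in one tooth)**.** *Let $\Omega$ carry the comb $(A,w,H)$, where $A$ is $(r,\Delta,w)$-resolvable. Let $0<H\le\theta\le1/2$, and let $L\ge1$ be an integer. Put*

$$q=\frac{5L}{\sqrt{\theta H}}\Big(\frac{3L}\Delta\Big)^r,\qquad\nu=\frac{\theta H}{512L^2|\Omega|}\Big(\frac w{4rL}\Big)^D.$$

*Put $\Gamma=1$ if $\theta=H$, and $\Gamma=\exp(8L\sqrt{\theta/H})$ otherwise. If*

$$4^{-L}\le\frac\nu{3K},\qquad q\le s,\qquad\epsilon q\Gamma^2\le\frac\nu{3K},\tag{3}$$

*then $N(\Omega,s,\epsilon)\ge\#A/3$.*

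A single region must carry combs at all scales, and the teeth of one comb must not rise above the base plane of another. We arrange this by putting the combs on different flat pieces of a concave graph.

**Lemma 5.3.** *Let $0\le\beta<2$. For $j\ge128$, let $A_j^\circ\subset[0,1]^D$ be $(r_j,\Delta_j,w_j^\circ)$-resolvable, and put*

$$w_j=\frac{w_j^\circ}{12j^2},\qquad H_j=j^{-5}w_j^\beta.$$

*There is a $\beta$-regular region, homeomorphic to a closed ball, that carries a comb $(A_j,w_j,H_j)$ for every $j$. Here $A_j$ is $(r_j,\Delta_j,w_j)$-resolvable and $\#A_j=\#A_j^\circ$. If $\beta=1$, the boundary is $C^1$.*

We define $\Omega_\beta$ by this lemma. For $j=2p$ we use the set of Lemma 5.1(i). For $j=2p+1$ we use the set of Lemma 5.1(ii) with $n=2^p$.

## 6 CONCLUSION

Without convexity, the worst-case cost of obliviousness is set by the regularity of the boundary. The exponent is $2(d-1)/\beta$ in the range of Corollary 3.1, and no finite exponent exists for continuous boundaries.

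Three gaps remain. For general regions, our bounds in terms of $s$ alone are $\exp(s^{1/2-o(1)})$ and $e^{O(s)}$. In the plane we do not determine the exponent for $1<\beta<2$. Finally, we do not know whether the subpolynomial loss in Theorem 3.2 can be reduced to a logarithmic one.

## A PROOFS OF THE LEMMAS IN SECTION 5

### A.1 Proof of Lemma 5.1

We first transfer inner products from $\mathbb Z^n$ to the line. For an integer $B\ge2$ and $u,v\in\mathbb Z^n$, set

$$a(u)=\sum_{j=1}^nu_jB^{-j},\qquad\xi(v)=\sum_{i=1}^nv_iB^{i-1}.$$

We claim that

$$\|\xi(v)a(u)\|_{\mathbb T}\ge\frac{|\langle v,u\rangle|}{2B}\qquad\text{whenever }\|v\|_1\|u\|_\infty\le\frac B4.\tag{4}$$

Expand the product as $\sum_{i,j}v_iu_jB^{i-1-j}$. The terms with $i>j$ are integers. Those with $i=j$ sum to $\langle v,u\rangle/B\in[-1/4,1/4]$. The rest sum in absolute value to at most

$$\frac{\|v\|_1\|u\|_\infty}{B(B-1)}\le\frac1{2B}.$$

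Since $\langle v,u\rangle$ is an integer, (4) follows.

**(i)** Let $n=p^2$, $b=2^p$, $k=b^p$ and $B=4nbk$. On $\{0,\dots,k-1\}^n$ the function $\|u\|_2^2$ takes at most $nk^2$ values. Some level set $U$ therefore has

$$\#U\ge k^{n-2}/n=2^{p^4-O(p^2)}.$$

The map $a$ is injective on $U$, with values in $[0,1]$.

Fix $u\in U$ and expand its coordinates in base $b$:

$$u=\sum_{l=0}^{p-1}b^lv_l,\qquad v_l\in\{0,\dots,b-1\}^n.$$

For any other $u'\in U$ we have $\langle u,u'-u\rangle=-\|u'-u\|_2^2/2\ne0$. Hence $\langle v_l,u'-u\rangle\ne0$ for some $l$. Also $\|v_l\|_1\|u'-u\|_\infty\le nbk=B/4$, so (4) gives

$$\|\xi(v_l)(a(u')-a(u))\|_{\mathbb T}\ge\frac1{2B}.$$

Put $\Delta=1/(2B)$ and $w=B^{-n-1}$. Then $|\xi(v_l)|\le nbB^{n-1}\le B^n/4=\Delta/(2w)$, so $a(U)$ is $(p,\Delta,w)$-resolvable in $\mathbb R$. Using these frequencies in each coordinate separately shows that $a(U)^D$ is $(Dp,\Delta,w)$-resolvable. The stated estimates follow from $\log_2B=p^2+O(p)$.

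**(ii)** By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. The greedy Gilbert–Varshamov choice thus gives a code $U$ with minimum distance at least $n/4$ and $\#U\ge e^{n/8}$.

Let $B=4n$. For $u\in U$, put $v=2u-(1,\dots,1)$. Then $\langle v,u-u'\rangle$ is the Hamming distance between $u$ and $u'$. By (4), $\|\xi(v)(a(u')-a(u))\|_{\mathbb T}\ge1/32$ for every other $u'\in U$. Finally $|\xi(v)|\le B^n/4\le B^{n+1}/64$. So $a(U)\times\{0\}^{D-1}$ has the required properties. ∎

### A.2 Proof of Lemma 5.2

For each $a\in A$ we build a signal with two factors. One suppresses the other teeth, and the other suppresses everything below the base plane.

**Selecting a tooth.** Let $J=\lceil2/\Delta\rceil$, let $\xi_1,\dots,\xi_r$ be the frequencies attached to $a$, and set

$$W(u)=\Big(\frac1J\sum_{j=0}^{J-1}e^{2\pi iju}\Big)^L,\qquad g_a(x)=\prod_{l=1}^rW(\langle\xi_l,x-a\rangle).$$

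Then $|g_a|\le1$, $g_a(a)=1$, and $g_a$ is $(3L/\Delta)^r$-sparse.

Suppose $x\in Q_{a'}$ with $a'\ne a$. Then $\|\langle\xi_l,x-a\rangle\|_{\mathbb T}\ge\Delta/2$ for some $l$. Since $|W(u)|\le(2J\|u\|_{\mathbb T})^{-L}$,

$$|g_a|\le2^{-L}\quad\text{on }Q_{a'}.\tag{5}$$

Also $|W'|\le\pi(J-1)L\le2\pi L/\Delta$, so $|g_a(x)-1|\le\pi rL\|x-a\|_\infty/w$. Hence

$$|g_a(x)|\ge\tfrac12\quad\text{if }\|x-a\|_\infty\le\frac w{8rL}.\tag{6}$$

**Suppressing the body.** Let $m=\lceil3L/\sqrt{\theta H}\rceil\le4L/\sqrt{\theta H}$, and let $T_m$ be the Chebyshev polynomial of degree $m$. We use the window of Dolph (1946),

$$P(t)=T_m(\zeta(t)),\qquad\zeta(t)=\frac{\cos(\theta-t)}{\cos\theta}.$$

It is $(m+1)$-sparse. For $-2\le t\le0$ we have $\theta-t\in[\theta,\pi-\theta]$, so $|P(t)|\le1$. On $[0,\theta]$, $P$ increases from $1$ to $P(\theta)=\sup_{\mathbb R}|P|$. Since $1/\cos\theta\le\cosh2\theta$, we have $P(\theta)\le e^{2m\theta}$. In both cases of the definition of $\Gamma$, it follows that $\sup|P|\le\Gamma P(H)$.

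Next, $\zeta(H)-1\ge\int_0^H\sin(\theta-u)\,du\ge\theta H/4$. As $\operatorname{arcosh}(1+u)\ge\sqrt u$ on $[0,1]$,

$$P(H)\ge\tfrac12e^{m\sqrt{\theta H}/2}\ge\tfrac12e^{3L/2}\ge2^L.\tag{7}$$

The zeros of $T_m$ lie in $(-1,1)$, so $T_m'/T_m$ decreases on $[1,\infty)$ from its value $m^2$ at $1$. Also $0\le\zeta'\le1$ on $[0,\theta]$. Thus $P'/P\le m^2$ there. Since $1/(2m^2)\le H$,

$$P(t)\ge\tfrac12P(H)\quad\text{if }H-\frac1{2m^2}\le t\le H.\tag{8}$$

**The signal.** Put

$$f_a(x,y)=g_a(x)\frac{P(y-\Lambda(x))}{P(H)},\qquad E_a=\Omega\cap(Q_a\times\mathbb R).$$

The sets $E_a$ are disjoint. The function $f_a$ is $q$-sparse and is bounded by $\Gamma$ on $\mathbb R^d$. A point of $\Omega\setminus E_a$ either has $t\le0$ or lies in another tooth. By (7) and (5), $|f_a|\le2^{-L}$ there.

By (6) and (8), $|f_a|\ge1/4$ on a subset of $\Omega$ of volume $(w/(4rL))^D/(2m^2)$. Therefore $\|f_a\|_\Omega^2\ge\nu$.

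Let $f_a$ have $q'\le q$ distinct frequencies, with coefficients $c_j$. Let $\mu_a$ be uniform on these frequencies, so that $s_{\mu_a,\Omega,\epsilon}\le s$. The representation (1) holds with $\alpha$ taking the values $q'c_j$. The mean of $|f_a|^2$ over large cubes tends to $\sum|c_j|^2$, so

$$\|\alpha\|_{\mu_a}^2=q'\sum_j|c_j|^2\le q\Gamma^2.$$

**Indistinguishability.** Consider two inputs with prior $\mu_a$: the signal $\pm f_a$ with the noise $\mp f_a\mathbf 1_{\Omega\setminus E_a}$. By (3), the right side of (2) is at most $2\nu/3<\|f_a\|_\Omega^2$ for each of them. So no estimate is accurate for both.

Take a valid scheme with $N$ samples, and run its sampler with every answer equal to zero. Let $p_a$ be the probability that this run visits $E_a$. The run does not depend on $a$, so $\sum_ap_a\le N$.

Both inputs above return zero outside $E_a$. Use the same random choices in all three runs. If the zero run misses $E_a$, the two inputs give the same samples and the same estimate. Their success probabilities therefore sum to at most $1+p_a$. Hence $p_a\ge1/3$ for every $a$, and $N\ge\#A/3$. ∎

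### A.3 Proof of Lemma 5.3

For $j\ge128$, let $I_j=[1/j,\ 1/j+1/(4j^2)]$. Each $I_j$ is at distance at least $1/(4j^2)$ from all the others.

Define a concave $C^{1,1}$ function $h_0$ on $\mathbb R$ by $h_0(0)=h_0'(0)=0$, with $h_0''=0$ on $\bigcup_jI_j$ and $h_0''=-1/4$ elsewhere. Let $\Lambda_j$ be the affine function that agrees with $h_0$ on $I_j$. Taylor's formula with integral remainder gives

$$0\le\Lambda_j-h_0\le1\ \text{ on }[-2,2],\qquad\Lambda_j-h_0\ge\frac18\Big(\frac1{4i^2}\Big)^2\ge H_i\ \text{ on }I_i\quad(i\ne j).\tag{9}$$

For the second bound, the segment from $I_j$ to $I_i$ contains an interval of length $1/(4i^2)$ on which $h_0''=-1/4$.

Map $[-1,2]^D$ onto $I_j^D$ by a translation and a scaling by $1/(12j^2)$. Let $A_j$ be the image of $A_j^\circ$. Scaling the frequencies inversely shows that $A_j$ is $(r_j,\Delta_j,w_j)$-resolvable. Its cubes $Q_a$ lie in $I_j^D$.

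Fix a smooth $\chi:\mathbb R^D\to[0,1]$, supported in $(-1,1)^D$ and equal to $1$ on $[-1/2,1/2]^D$. Set

$$h(x)=h_0(x_1)+\sum_{j\ge128}h_j(x),\qquad h_j(x)=H_j\sum_{a\in A_j}\chi\Big(\frac{x-a}{w_j}\Big).$$

All the bumps have disjoint supports, so $\|\nabla^kh_j\|_\infty=O(j^{-5}w_j^{\beta-k})$ for $k=0,1,2$. By interpolation, $\sum_jh_j$ converges absolutely in the Hölder norm of order $\beta$. For $\beta=0$ it converges uniformly, and for $\beta=1$ it converges in $C^1$.

Let $\Omega_*$ be the set of points within distance $1/2$ of $[-1,1]^D\times\{-1/2\}$. This is a convex body with $C^{1,1}$ boundary, and

$$[-1,1]^D\times[-1,0]\subset\Omega_*\subset[-2,2]^D\times[-1,0].$$

Let $\Omega$ be its image under the homeomorphism $(x,y)\mapsto(x,y+h(x))$. Over $(-1,1)^D$, the boundary of $\Omega$ consists of the graphs of $h$ and $h-1$. Near every other boundary point there are no bumps, and the map is a $C^{1,1}$ diffeomorphism. So $\Omega$ has the stated regularity.

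Fix $j$ and put $t=y-\Lambda_j(x_1)$. On $\Omega$ we have $h(x)-1\le y\le h(x)$, so (9) gives $t\ge-2$. It also gives $t\le0$ unless $x$ lies in a cube $Q_a$ with $a\in A_j$. On those cubes $h-\Lambda_j=h_j\le H_j$, with equality when $\|x-a\|_\infty\le w_j/2$. These facts give the three conditions of Definition 5.2. ∎

## B PROOFS OF THE LOWER BOUNDS

We first record the parameters of the comb with index $j=2p$ in $\Omega_\beta$. By Lemmas 5.1(i) and 5.3,

$$\log_2(1/w)=p^4+O(p^3),\quad\log_2(1/H)=\beta p^4+O(p^3),\quad\log_2\#A\ge Dp^4-O(p^2).\tag{10}$$

For every $\theta\in[H,1/2]$ we have $\log(1/\nu)=O(p^4+\log L)$. So $L=C_1p^4$, with $C_1$ a large integer, satisfies the first condition of (3) for all large $p$. With this choice, $r=Dp$ and $\log(1/\Delta)=O(p^2)$ give

$$q\le\frac{e^{O(p^3)}}{\sqrt{\theta H}},\qquad\nu\ge H^2w^De^{-O(p^3)}.\tag{11}$$

### B.1 Proof of Theorem 3.2

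Let $F=\exp(C_2\log^{3/4}s)$, with $C_2$ to be fixed. Until it is fixed, implied constants do not depend on $C_2$.

Choose the least $p\ge64$ such that $H=H_{2p}\le F^2/(s\ell)$. Then $p\to\infty$ as $s\to\infty$, uniformly in $\epsilon$. By minimality, $H_{2p-2}>F^2/(s\ell)\ge s^{-2}$. Together with (10), this gives

$$p^4=O(\log s),\qquad H\ge\frac{F^2}{s\ell}e^{-O(p^3)}.$$

Put $\kappa=\max\{1,\ell/(2F)\}$ and $\theta=\kappa^2H$. Then $H\le\theta\le\max\{H,\ell/(4s)\}\le1/2$, and

$$\sqrt{\theta H}=\kappa H\ge\frac F{2s}e^{-O(p^3)}.$$

By (11), $q\le sF^{-1}\exp(O(\log^{3/4}s))$. Fix $C_2$ so large that $q\le s$.

It remains to check the third condition of (3). We have $L=O(\log s)$ and $\log\Gamma^2\le16L\kappa\le16L+8L\ell/F$. For large $s$, therefore,

$$\log\frac{3Kq\Gamma^2}\nu\le C_3\log s+\frac{8L\ell}F\le C_3\log s+\frac12\log\frac1\epsilon.$$

The condition thus holds whenever $\epsilon\le s^{-2C_3}$. Lemma 5.2 and (10) now give

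$$N(\Omega_\beta,s,\epsilon)\ge\frac{\#A}3\ge H^{-D/\beta}e^{-O(p^3)}\ge(s\ell)^{D/\beta}\exp(-O(\log^{3/4}s)).\qquad∎$$

### B.2 Proof of Theorem 4.1

Here $\beta=0$, so $H_j=j^{-5}$. We take $\theta=H$, so that $\Gamma=1$.

**(a)** Let $n=2^p$ be the power of two in $[9\sqrt s/\log^4s,\ 18\sqrt s/\log^4s)$, and use the comb with index $2p+1$. It has

$$r=1,\qquad\Delta=\tfrac1{32},\qquad\log(1/w)=O(n\log n),\qquad1/H=O(\log^5n).$$

The first condition of (3) holds with $L=\lceil C_4n\log n\rceil$ for a large constant $C_4$. Then

$$q=480L^2/H=O(n^2\log^7n)=O(s/\log s),\qquad\log(3Kq/\nu)=O(n\log n)=o(\sqrt s).$$

So all of (3) holds for large $s$ and $\epsilon\le e^{-\sqrt s}$. Lemma 5.2 gives $N(\Omega_0,s,\epsilon)\ge e^{n/8}/3\ge\exp(\sqrt s/\log^4s)$.

**(b)** Use a comb with index $2p$. By (10) and (11), there is a constant $C_5$ such that, for large $p$,

$$q\le2^{C_5p^3},\qquad\frac\nu{3Kq}\ge2^{-Dp^4-C_5p^3}.$$

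Choose the largest $p$ with $\epsilon\le2^{-Dp^4-C_5p^3}$. Then $p^3=O(\log^{3/4}(1/\epsilon))$ and $Dp^4\ge\log_2(1/\epsilon)-O(p^3)$. The assumption on $s$ gives $q\le s$, so (3) holds. Hence $N(\Omega_0,s,\epsilon)\ge\#A/3\ge\epsilon^{-1}e^{-O(p^3)}$. ∎

## C PROOFS OF THE UPPER BOUNDS

### C.1 Weighted Leverage Scores

Fix $\mu$ with $s_{\mu,\Omega,\epsilon}\le s$. Put $\lambda=\epsilon|\Omega|$ and $\varphi_z=e^{-i\langle\cdot,z\rangle}\in L^2(\mu)$. For an integrable weight $\omega\ge0$ on $\mathbb R^d$, define the positive trace-class operator

$$\mathcal G_\omega=\lambda^{-1}\int\omega(z)\,\varphi_z\varphi_z^*\,dz,$$

and set

$$\tau_\omega(z)=\lambda^{-1}\langle\varphi_z,(I+\mathcal G_\omega)^{-1}\varphi_z\rangle=\sup_{\alpha\ne0}\frac{|f_\alpha(z)|^2}{\int\omega|f_\alpha|^2+\lambda\|\alpha\|_\mu^2},$$

$$S(\omega)=\int\omega\tau_\omega=\operatorname{tr}\mathcal G_\omega(I+\mathcal G_\omega)^{-1},\qquad\Phi(\omega)=\log\det(I+\mathcal G_\omega).$$

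We identify sets with their indicators. Then $\tau_\Omega=\tau_{\mu,\Omega,\epsilon}$ on $\Omega$, and $S(\Omega)\le s$. We use three properties.

**Translation.** Translating $\omega$ conjugates $\mathcal G_\omega$ by a unitary multiplication operator. So it translates $\tau_\omega$ and leaves $S$ and $\Phi$ unchanged.

**Monotonicity.** If $\omega\le\omega'$, then $\tau_{\omega'}\le\tau_\omega\le1/\lambda$ and $S(\omega)\le S(\omega')$. Also $\tau_{c\omega}\le\tau_\omega/c$ for $0<c\le1$.

**Increments.** For any two weights,

$$\log\Big(1+\int\omega'\tau_\omega\Big)\le\Phi(\omega+\omega')-\Phi(\omega)\le\int\omega'\tau_\omega.\tag{12}$$

To see this, let $X=(I+\mathcal G_\omega)^{-1/2}\mathcal G_{\omega'}(I+\mathcal G_\omega)^{-1/2}\succeq0$. The middle term is $\log\det(I+X)$, and $\operatorname{tr}X=\int\omega'\tau_\omega$.

### C.2 A Crude Bound and the Proof of Proposition 4.1

**Lemma C.1.** *Let $Q$ be an axis-parallel box with $S(Q)\le s$. On the concentric dilate $RQ$, where $R\ge1$, we have $\tau_Q\le e^{C(d,R)s}/|Q|$.*

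*Proof.* The Turán–Nazarov inequality (Nazarov, 1994) states that

$$\sup_I|g|\le(C|I|/|E|)^{k-1}\sup_E|g|$$

for a $k$-sparse $g$ on $\mathbb R$, an interval $I$, and a set $E\subset I$ of positive measure. On at least half of any interval, $|g|^2$ is at most twice its mean. Apply the inequality with this set, one coordinate at a time. We obtain $\Theta=e^{C(d,R)s}$ such that every $(2s+1)$-sparse $g$ on $\mathbb R^d$ satisfies

$$\sup_{RQ}|g|^2\le\frac\Theta{|Q|}\int_Q|g|^2.\tag{13}$$

We now sparsify by volume sampling (Deshpande et al., 2006; Dereziński et al., 2020). View $e_\xi=e^{i\langle\xi,\cdot\rangle}$ as an element of $L^2(Q,dz/\lambda)$. Let $V_k$ be the Gram determinant of $e_{\xi_1},\dots,e_{\xi_k}$, with $V_0=1$. The Fredholm expansion reads

$$\det(I+u\mathcal G_Q)=\sum_{k\ge0}\frac{u^k}{k!}\int V_k\,d\mu^k.$$

Draw $(k,\xi_1,\dots,\xi_k)$ with law proportional to $V_k\,d\mu^k/k!$. The logarithmic derivative at $u=1$ gives $\mathbb Ek=S(Q)$.

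Let $\Pi$ be the orthogonal projection onto the span of the chosen exponentials, and put $\mathcal R=\int\|e_\xi-\Pi e_\xi\|^2d\mu(\xi)$. We have $V_k\|e_\xi-\Pi e_\xi\|^2=V_{k+1}(\xi_1,\dots,\xi_k,\xi)$, so $\mathbb E\mathcal R=\mathbb Ek$. Some outcome therefore has $k+\mathcal R\le2s$.

Fix that outcome and extend exponential sums from $Q$ to $\mathbb R^d$. Then

$$f_\alpha=\Pi f_\alpha+\int\alpha(\xi)(e_\xi-\Pi e_\xi)\,d\mu(\xi)$$

everywhere. Apply (13) to $\Pi f_\alpha$ and to each $e_\xi-\Pi e_\xi$, and use Cauchy–Schwarz. For $z\in RQ$ this gives

$$|f_\alpha(z)|^2\le\frac{2\Theta}{|Q|}\Big(\int_Q|f_\alpha|^2+\lambda\mathcal R\|\alpha\|_\mu^2\Big).$$

Hence $\tau_Q(z)\le4s\Theta/|Q|$. ∎

*Proof of Proposition 4.1.* Choose a cube $Q$ and $R$ with $Q\subset\Omega\subset RQ$. By monotonicity and Lemma C.1,

$$\tau_\Omega\le\min\{e^{Cs}/|Q|,\ 1/(\epsilon|\Omega|)\}\quad\text{on }\Omega.$$

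Apply Lemma 2.1 with this constant bound. ∎

To justify Remark 1, note that $S(\omega+\omega')=\int(\omega+\omega')\tau_{\omega+\omega'}\le S(\omega)+S(\omega')$. Covering $\Omega'$ by finitely many translates of $Q$ gives $S(\Omega')=O(s)$. This quantity is the effective dimension on $\Omega'$ at accuracy $\epsilon|\Omega|/|\Omega'|$. The near-optimal sampler for parallelepipeds (XG, Corollary 4.1) then uses $\tilde O(s)$ samples.

### C.3 The Leverage Score Just Above a Box

**Lemma C.2.** *There is $C_d\ge4$, depending only on $d$, such that the following holds with $\sigma=1/(C_ds\ell)$. Let $z\in\Omega$, and let $M$ be an invertible linear map with*

$$z+M\big([-1,1]^D\times[-2,-\sigma/2]\big)\subset\Omega.$$

*Then $\tau_\Omega(z)\le2e^3/(\sigma|\det M|)$.*

*Proof.* A linear change of variables replaces $\mu$ by a push-forward, preserves $\epsilon$ and the effective dimension, and multiplies the leverage score by the Jacobian (XG, Lemma 4.1). So we may assume $M=I$.

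Write $Z_{a,b}=[0,1]^D\times[a,b]$. The region contains a translate of $Z_{0,1}$, so $S(Z_{0,1})\le s$ and $|\Omega|\ge1$. Let $\gamma=C_d\ell$ and

$$\omega_{a,b}(x,y)=e^{\gamma(y-1)}\mathbf 1_{Z_{a,b}}(x,y).$$

Note that $\gamma\sigma=1/s$ and $\sigma\le1/4$.

The weight $\omega_{\sigma,1+\sigma}$ is a translate of $e^{1/s}\omega_{0,1}$. By translation invariance and (12),

$$\Phi(\omega_{\sigma,1+\sigma})-\Phi(\omega_{0,1})\le(e^{1/s}-1)S(\omega_{0,1})\le2.$$

Next, $\omega_{\sigma,1+\sigma}\ge e^{-\gamma/2}\mathbf 1_{Z_{1/2,1}}$ and $\omega_{0,\sigma}\le e^{-3\gamma/4}\mathbf 1_{Z_{0,1}}$. Use (12), Lemma C.1 with $R=3$, and the bound $\tau\le1/\lambda\le1/\epsilon$. For $C_d$ large enough, we get

$$\Phi(\omega_{0,1+\sigma})-\Phi(\omega_{\sigma,1+\sigma})\le e^{-\gamma/4}\int_{Z_{0,1}}\tau_{Z_{1/2,1}}\le e^{-\gamma/4}\min\{2e^{C(d,3)s},\ 1/\epsilon\}\le1.$$

Adding the two estimates gives $\Phi(\omega_{0,1}+\omega_{1,1+\sigma})-\Phi(\omega_{0,1})\le3$. The left inequality in (12) and monotonicity then yield

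$$\int_{Z_{1,1+\sigma}}\tau_{Z_{0,1}}\le\int\omega_{1,1+\sigma}\,\tau_{\omega_{0,1}}\le e^3.$$

Some $z'\in Z_{1+\sigma/2,1+\sigma}$ therefore has $\tau_{Z_{0,1}}(z')\le2e^3/\sigma$. By hypothesis $Z_{0,1}+z-z'\subset\Omega$. Monotonicity and translation give $\tau_\Omega(z)\le\tau_{Z_{0,1}}(z')$. ∎

### C.4 Proof of Theorem 3.1

Near an interior point of $\Omega$, apply Lemma C.2 with $M$ a fixed small multiple of the identity. This gives $\tau_\Omega=O(1/\sigma)$.

Near a boundary point, take a chart in which $\Omega=\{y\le h(x)\}$. Let $g_x=0$ if $\beta\le1$, and $g_x=\nabla h(x)$ otherwise. Within the chart,

$$h(x+u)\ge h(x)+\langle g_x,u\rangle-C_h\|u\|_\infty^\beta.$$

Let $z=(x,y)\in\Omega$ lie in a smaller neighbourhood of the boundary point, and put

$$\delta=h(x)-y\in[0,1],\qquad\rho=c_2(\delta+\sigma)^{1/\beta},\qquad M(u,t)=(\rho u,\ \rho\langle g_x,u\rangle+c_1t).$$

Choose $c_1,c_2>0$, depending only on the chart, so that $z+M([-1,1]^D\times[-2,0])$ stays in the chart and $C_hc_2^\beta\le\min\{1,c_1/2\}$. For $\|u\|_\infty\le1$ and $-2\le t\le-\sigma/2$,

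$$h(x+\rho u)\ge y+\delta+\rho\langle g_x,u\rangle-C_hc_2^\beta(\delta+\sigma)\ge y+\rho\langle g_x,u\rangle+c_1t.$$

So Lemma C.2 applies, with $\det M=c_1\rho^D$, and

$$\tau_\Omega(z)\le C\sigma^{-1}(\delta+\sigma)^{-D/\beta}.$$

Cover $\Omega$ by finitely many neighbourhoods of these two kinds, and let $\tilde\tau$ be the sum of the local bounds. It does not depend on $\mu$. Integrate first in $y$ within each chart. Since $D/\beta\ge1$,

$$\int_\Omega\tilde\tau\le C\sigma^{-1}\Big(1+\int_0^1(\delta+\sigma)^{-D/\beta}d\delta\Big)=O\big(\sigma^{-D/\beta}\log(1/\sigma)\big).$$

Finally $1/\sigma=C_ds\ell\le C_ds^2$, so Lemma 2.1 gives $N(\Omega,s,\epsilon)=O((s\ell)^{D/\beta}\log^2s)$. ∎
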